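# Beyond Tables: How Small Can a Goal-Conditioned Policy Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed exploration needs a policy that can bring the agent to any requested state. A table for such a policy is quadratic in the number $S$ of states, and the usual plan for scaling up is to replace it with a compact approximator. We determine what this costs. A policy has *stretch* $\kappa$ if it reaches every goal, from its worst start, at most $\kappa$ times more slowly than the best policy. In deterministic Markov decision processes (MDPs), three-dimensional embeddings achieve stretch 2. In stochastic MDPs, we prove that $\widetilde\Theta(S^2/\kappa)$ bits are necessary and sufficient, and the lower bound holds for every architecture. With only two actions, this law holds for all $\kappa$ up to about $\sqrt S$, and $S^{1+o(1)}$ bits force stretch $S^{1-o(1)}$. With $A$ actions and goals within $H$ expected steps, we find a sharp threshold at $\widetilde\Theta(SAH)$ bits when $AH$ is well below $S$. Above it, the stretch is $1+\varepsilon$. Below it, the stretch is polynomial, even for agents that never stop learning.

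## 1 Introduction

In a monitored MDP (Mon-MDP) [2], rewards may be visible only in particular states, so an agent that wants to see one must travel there on purpose. Parisi, Kazemipour and Bowling [1] build an exploration strategy on this idea. It names a goal and hands control to a goal-conditioned policy $\rho$. Their bound on the time spent exploring is proportional to the *goal-relative diameter* of $\rho$, the worst expected time it takes to reach a goal. They obtain $\rho$ from one successor-function (S-function) per state-action pair, which takes $S^2A^2$ numbers. The first direction they propose for future work involves replacing these tables with a universal value function approximator [9].

There is a good reason to expect compression to work. In a deterministic world, goals can share roads: the agent walks to a central state and then descends a tree. Now consider an agent that meets a random expert and can make one of two requests. Each request sends it to a random location, and the locations served by each request differ from expert to expert. To make the right request, the agent needs one bit for every expert and every location. However, forgetting all of these bits only doubles its travel time. The example therefore leaves open whether a small policy is always nearly as good as the table.

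*How many bits does a goal-conditioned policy need if we accept that it is $\kappa$ times slower than optimal?*

Our answers are summarized below. The tilde hides logarithms of $S$, $A$ and the relevant travel times.

| Setting | Stretch | Bits | Result |
|---|---|---|---|
| Deterministic | $2$ | $\widetilde O(S)$ | Proposition 1 |
| $A\ge3\kappa$ | $\kappa\le cS$ | $\widetilde\Theta(S^2/\kappa)$ | Theorems 1, 3(a) |
| Two actions | $\kappa\le\sqrt S/\log^3S$ | $\widetilde\Theta(S^2/\kappa)$ | Theorems 1, 3(b) |
| Goals within $H$ steps | from $1+\varepsilon$ to about $(S/AH)^{1/3}$ | $\widetilde\Theta(SAH)$, for fixed $\varepsilon$ | Theorems 2, 4 |
| Two actions | below $S^{1-2\sqrt\beta-o(1)}$ | more than $S^{1+\beta}$ | Theorem 5 |

The lower bounds are the main contribution. They turn the factor of two in the example into a polynomial factor, even against policies that remember a constant fraction of the table.

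## 2 Problem Formulation

We consider communicating MDPs with at least two and at most $S$ states, and with $A\ge2$ actions. States and actions are labelled by integers. Rewards play no role. For a Mon-MDP, we use the joint states and actions of the environment and the monitor. Every MDP arises in this way, so both our upper and our lower bounds apply to Mon-MDPs.

Goals are states. This loses nothing, because visiting a state-action pair means reaching the state and playing the action. We write $d(s,g)$ for the least expected time to reach $g$ from $s$. Throughout, $n=\lceil\log_2S\rceil$, and $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

### 2.1 Size and Stretch

A goal-conditioned policy with *$w$ bits of working memory* draws its action and its next memory state from a distribution that depends on the current state, the current memory state and the goal. The memory is reset at the start of each trip. The case $w=0$ gives the stationary policies of [1].

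**Definition 1** (after [1]). The goal-relative diameter $D^\rho(g)$ is the maximum, over starting states, of the expected time that $\rho$ takes to reach $g$. Its optimal value is $D^*(g)=\max_s d(s,g)$. The diameter of the MDP is $D=\max_gD^*(g)$. The *stretch* of $\rho$ is $\max_g D^\rho(g)/D^*(g)$.

**Definition 2.** A *class of size $M$* is a set of at most $2^M$ goal-conditioned policies, fixed before the MDP is chosen. It achieves stretch $\kappa$ on an MDP if one of its members does.

Any architecture whose parameters occupy $M$ bits is a class of size $M$. This includes a network, a table, and a stored model combined with a planner. The member may be chosen with full knowledge of the MDP, and computation is unlimited.

### 2.2 Related Work

**Exploration.** Kazemipour et al. [3] prove finite-time bounds for Mon-MDPs. Tarbouriech et al. [5] and Al-Marjani et al. [6] bound the time needed to collect prescribed samples. Jin et al. [7] show that preparing for all reward functions takes a number of samples quadratic in $S$. These results count interactions. They do not say how much of the experience must be kept in order to reach single states.

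**Goal-conditioned approximation.** Learning about all goals at once goes back to Kaelbling [8]. Compact versions often use inner products of embeddings [9–11], and Yang et al. [4] use approximate successor values for exploration. Wang and Isola [12] prove limits on learning asymmetric distances. Richens et al. [13] recover a transition model from any agent that is competent on sufficiently complex multi-step goals. Our lower bounds use only single-state goals, tolerate polynomial suboptimality, and apply even if no value is represented.

**Compact routing.** Trade-offs between table size and stretch are classical for graphs [14–16], and we borrow the word "stretch" from that literature. Those lower bounds cannot give ours, because a deterministic MDP with two actions can be written down in $O(S\log S)$ bits. We know of no earlier trade-off between size and stretch for goal-conditioned policies in stochastic MDPs.

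## 3 Compressing the Goal-Conditioned Policy

Let $o$ be a state that minimizes $D^*$, and let $\mathrm{home}$ be an optimal stationary policy for reaching it. Algorithm 1 divides the other goals into groups. All goals in a group $\Gamma$ share a time scale $\Delta$ and one rule $\pi_\Gamma$, which either picks an action or stops.

```
Algorithm 1: Shared Excursions (goal g in group Γ with scale Δ)
mode ← HOME
repeat, in the current state s, until g is reached:
    if s = o: mode ← OUT
    if mode = HOME: play home(s)
    else:
        draw a from π_Γ(·|s)
        if a = STOP: mode ← HOME                 // takes no time
        else: play a; with probability 1/(2Δ), mode ← HOME
```

**Theorem 1.** *For every $\kappa\ge1$ there is a class of size*
$$O\big((S^2/\kappa+S\log 2D)\log(SAD)\big),$$
*using one bit of working memory, that achieves stretch $\kappa$ on every MDP of diameter at most $D$.*

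*Proof.* If $\kappa<26$, store an optimal action for every state and goal. Otherwise let $k=\min\{S,\lfloor\kappa/26\rfloor\}$. For each power of two $\Delta$, split the goals $g\ne o$ with $\Delta/2<D^*(g)\le\Delta$ into groups of at most $k$. This can be done with $S/k+O(\log2D)$ groups.

Fix a group and put $\gamma=1-1/(2\Delta)$. An *excursion* starts at $o$, may stop in any state, and is aborted with probability $1-\gamma$ after each action. An excursion that follows an optimal policy to $g\in\Gamma$, with hitting time $T$, stops there with probability $\mathbb E\gamma^T\ge1-\mathbb ET/(2\Delta)\ge1/2$.

Mix these excursions uniformly over $\Gamma$. The expected action counts $x$ and the stopping probabilities $y$ satisfy
$$\sum_a x(s,a)+y(s)=\mathbf 1\{s=o\}+\gamma\sum_{s',a'}x(s',a')P(s\mid s',a'),\qquad x\ge0,\quad y(s)\ge\frac{\mathbf 1\{s\in\Gamma\}}{2k}.$$
After subtracting the lower bound from $y$, this is a feasible system of at most $S$ equations in nonnegative variables. It therefore has a solution in which at most $S$ entries of $x$ are nonzero, a standard device for constrained MDPs [18].

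For this solution, let $f(s)$ be the left-hand side. Let $\pi_\Gamma$ play $a$ with probability $x(s,a)/f(s)$ and stop otherwise, always stopping if $f(s)=0$. The expected state counts of this rule solve the same linear system as $f$, and the solution is unique because $\gamma<1$. The rule thus stops at each $g\in\Gamma$ with probability $y(g)\ge1/(2k)$.

Round its action probabilities down to multiples of $1/(8kS\Delta)$. This changes each decision with probability at most $1/(8k\Delta)$, and an excursion makes at most $2\Delta$ decisions in expectation. Each goal is therefore still reached with probability at least $1/(4k)$.

An excursion and the return to $o$ take at most $2\Delta+D^*(o)\le3\Delta$ expected steps. By Wald's identity,
$$D^\rho(g)\le\Delta+4k\cdot3\Delta\le26k\,D^*(g).$$
Each rule takes $O(S\log(SAD))$ bits, as do $\mathrm{home}$ and the assignment of goals to groups. ∎

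### 3.1 Nearby Goals: Storing Experience

For nearby goals, it is cheaper to store sampled transitions and plan in them. The next theorem is close to known bounds for planning with a simulator [19, 20], and it uses the absorbing-state argument of [19]. We include it to locate the threshold in Section 4.2.

**Theorem 2.** *For $H\ge1$ and $0<\varepsilon\le1$, there is a class of stationary policies of size $O(SAH\varepsilon^{-2}\log^2(SAH/\varepsilon))$ with the following property. In every MDP, some member satisfies $D^\rho(g)\le(1+\varepsilon)D^*(g)$ for all $g$ with $D^*(g)\le H$.*

*Proof.* Put $\delta=\varepsilon/12$, $\lambda=\delta/(4H)$ and $\psi(v)=v-\lambda v^2$. On $[0,2H]$ we have $1-\delta\le\psi'\le1$. Draw $m=\lceil L/(\lambda\delta)\rceil$ transitions from each pair, where $L=C\log(SAH/\varepsilon)$.

Let $P$ and $\widehat P$ denote the true and empirical averages at one pair. For a fixed $f$ with values in $[0,2H]$, Bernstein's inequality bounds each of $\pm(\widehat P-P)f$ by $\lambda\operatorname{Var}_Pf+\delta$, except with probability $e^{-L}$. Moreover, $P\psi(h)=\psi(Ph)-\lambda\operatorname{Var}_Ph$ and $\operatorname{Var}_P\psi(h)\le\operatorname{Var}_Ph$. Taking $f=\psi(h)$ and $f=h$, we find that every fixed $h$ with values in $[0,2H]$ satisfies
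$$\widehat P\psi(h)\le\psi(Ph)+\delta,\qquad P\psi(h)\le\psi(\widehat Ph)+\delta,\tag{1}$$
except with probability $2e^{-L}$.

Fix a goal $g$ with $D^*(g)\le H$. For $s\ne g$, let $h^{s,u}$ be the optimal cost in the empirical model when steps cost one, reaching $g$ ends the trip, and reaching $s$ ends it at an extra cost $u$. Truncate this function at $2H$. It is independent of the samples drawn at $s$, and it is 1-Lipschitz in $u$. By a union bound, there are samples for which (1) holds for all such $g$ and all pairs $(s,a)$ with $s\ne g$, both with $h=d(\cdot,g)$ and with $h=h^{s,u}$ for every $u\in\delta\mathbb Z\cap[0,2H]$. Store these samples, and let $\rho$ be optimal in their empirical model.

We use the following standard fact. If a nonnegative function decreases in expectation by at least $\eta$ per step outside $g$, then the expected hitting time is at most its initial value divided by $\eta$.

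For $h=d(\cdot,g)$ and a truly optimal action, (1) gives $\widehat P\psi(h)\le\psi(h(s))-(1-2\delta)$. The optimal empirical hitting time therefore satisfies $\widehat h\le d(\cdot,g)/(1-2\delta)\le2H$.

Next, $h^{s,u}=\widehat h$ when $u=\widehat h(s)$. Rounding $u$ to the grid, (1) shows that the action of $\rho$ satisfies
$$P\psi(\widehat h)\le\psi(\widehat P\widehat h)+3\delta\le\psi(\widehat h(s))-(1-4\delta).$$
The true hitting time is thus at most $d(s,g)/((1-2\delta)(1-4\delta))\le(1+\varepsilon)d(s,g)$. ∎

### 3.2 Deterministic Dynamics: Three Dimensions

**Proposition 1.** *Every deterministic MDP has vectors $F(s,a),B(g)\in\mathbb R^3$, describable in $O(S\log(SA))$ bits, such that acting greedily on $\langle F(s,a),B(g)\rangle$ has stretch at most 2.*

*Proof.* We use interval routing [17]. Take a shortest-path tree out of $o$, and number the states so that every subtree is an interval. If $g$ has number $x$, let $B(g)=(1,x,x^2)$. Give $\mathrm{home}(s)$ the score $0$. Give any other action that leads along a tree edge to a subtree $[i,j]$ the score $(x-i+\frac12)(j+\frac12-x)$. Give the remaining actions the score $-1$.

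The greedy policy moves toward $o$ until it meets an ancestor of $g$, and then descends. This takes at most $D^*(o)+d(o,g)\le2D^*(g)$ steps. ∎

## 4 The Limits of Compression

**Why Is This Hard?** With two actions, guessing at one expert costs only a factor of two, so we must chain many experts. Between experts, the state has to record which goal the agent is pursuing. Otherwise the agent could follow a goal that it knows well and switch at the end. But a state that identifies the goal needs only one table entry. We resolve this conflict by letting the state hold a random fingerprint of the goal, which is redrawn at every stage. Checking a claim at a fresh random point of a polynomial is an idea from interactive proofs [21].

**Labels and Rooms.** Let $q$ be a power of two and $k\le S$. Choose $k$ distinct polynomials over $\mathbb F_q$ with degree at most $n$ and constant term zero. Adding all constants gives $N=kq$ *labels*. For $u,v\in\mathbb F_q$, the *room* $(u,v)$ is the set of labels $g$ with $g(u)=v$. Every room has exactly $k$ labels. For labels $x\ne g$ and uniform $u$,
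$$\Pr\big[g\text{ lies in room }(u,x(u))\big]\le n/q.\tag{2}$$

**Hidden Colors.** Our MDPs depend on an array with $I$ rows, $J$ columns and entries ("colors") in $\{1,\dots,a\}$. A *guess* assigns a distribution over colors to each column. Its *accuracy* on a row is the average probability that it gives to the correct color.

**Lemma 1.** *Suppose that each of at most $2^M$ policies has, for each row, a fixed list of at most $2^b$ guesses. Say that the policy* knows *the row if one of these guesses has accuracy above $3/(2a)$. Let $0<\zeta<1$. If*
$$b+\frac1\zeta\le\frac J{20a}\qquad\text{and}\qquad M\le\frac{\zeta IJ}{20a},$$
*then there is an array in which every policy knows fewer than $\zeta I$ rows.*

*Proof.* Draw the colors independently and uniformly. By Chernoff's bound, a given policy knows a given row with probability at most $2^be^{-J/(10a)}\le1$, independently across rows. The probability that some policy knows at least $\zeta I$ rows is at most
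$$2^M2^I\big(2^be^{-J/(10a)}\big)^{\zeta I}\le(2/e)^{\zeta IJ/(10a)}<1.\qquad∎$$

### 4.1 Sharing Excursions Is Optimal

**Theorem 3.** *Let $S$ be large and $\kappa\ge1$. Consider a class of size $M$ with $w$ bits of working memory, in either of two cases:*

*(a) $A=\lceil3\kappa\rceil$, $\ \kappa\le cS$, $\ M\le cS^2/\kappa$, $\ w\le cS/\kappa$;*

*(b) $A=2$, $\ \kappa\le\sqrt S/\log^3S$, $\ M\le cS^2/(\kappa\log^3S)$, $\ w\le cS/(\kappa\log^3S)$.*

*Then there is an MDP of diameter $D$, with a set of target states, in which every member of the class has $D^\rho(g)>\kappa D$ for at least half of the targets. In case (a), $D\le2S$. In case (b), $D\le S^{O(\log2\kappa)}$.*

Duplicating an action extends both cases to larger $A$. Since $\log D=O(\log^2S)$, both cases match Theorem 1 up to powers of $\log S$.

*Proof of (a).* Let $a=A$ and $N=\lfloor(S-1)/2\rfloor$. A root state moves to one of $N$ experts, chosen uniformly. Expert $j$ moves to each target $g\in\{1,\dots,N\}$ with probability $1/N$ if the action equals the color in row $g$ and column $j$. All remaining transitions lead to the root. The diameter is at most $3N+2$.

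Each memory state of a policy with goal $g$ gives one guess for row $g$. Apply Lemma 1 with $I=J=N$, $b=w$ and $\zeta=1/4$. If row $g$ is not known, each attempt takes at least two steps and succeeds with probability at most $3/(2aN)$. The expected time from the root is then at least $4aN/3>\kappa(3N+2)$. ∎

*Proof of (b).* We describe the construction for $a$ actions and set $a=2$ at the end. Let $k$ be a multiple of $q$, let $r$ be the number of stages, and put $\tau=n+2$.

*The MDP.* There is a *gate* $G_t(x)$ for each label $x$ and $0\le t\le r$. There is an *expert* $E_t(u,v,j)$ for each room $(u,v)$, each $j\le k/q$ and $0\le t<r$. The array has a row for each $(t,x)$ with $t<r$, and $k$ columns $(u,j)$. The transitions are as follows.

- From the root, a binary tree of depth at most $n$ lets the agent choose any gate $G_0(x)$.
- At $G_t(x)$ with $t<r$, the agent can return to the root or wait. A waiting step leaves the gate with probability $1/(\tau k^t)$. It then leads to $E_t(u,x(u),j)$, with $(u,j)$ uniform.
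- At $E_t(u,v,j)$, consider the labels $y$ in the room whose color in row $(t,y)$ and column $(u,j)$ equals the action. The agent moves to each corresponding gate $G_{t+1}(y)$ with probability $1/k$. The remaining probability leads to the root.
- The gates $G_r(x)$ are the targets. They lead to the root.

There are at most $(2r+2)N$ states.

*The diameter.* Let $T_t$ be the least expected time from the root to $G_t(g)$. Then $T_0\le\tau$. An agent that plays the correct color and restarts after each failure shows that
$$T_{t+1}\le k(T_t+\tau k^t+2).$$
Hence $T_t\le(2t+1)\tau k^t$. A given expert of stage $t$ is also hit with probability $1/k$ per attempt from a suitable gate, so the bound for $T_{t+1}$ applies to it too. Every state can reach the root within $\tau$ steps. Therefore
$$D\le(2r+2)\tau k^r.\tag{3}$$

*The colors.* A policy with goal $G_r(g)$ gives one guess for row $(t,g)$ per memory state, namely its action distributions at the experts $E_t(u,g(u),j)$. Apply Lemma 1 with $I=rN$, $J=k$, $b=w$ and $\zeta=1/4$. Its hypotheses are checked below. For each policy, at least half of the labels have at least $r/2$ unknown rows. Fix such a label $g$. Put $\alpha=3/(2a)$, and let $\alpha_t=\alpha$ if row $(t,g)$ is unknown and $\alpha_t=1$ otherwise.

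*The travel time.* Let $T$ be the expected time from the root to $G_r(g)$, which we may assume is finite. For $t<r$, let $Y_t$ be the expected number of moves from a gate of stage $t$ to an expert during this trip. Let $X_t$ count only the moves from $G_t(g)$, and put $X_r=1$. Counting waiting steps gives
$$T\ge\tau\sum_{t<r}k^tY_t.$$

The memory state is fixed before the expert is drawn. A move from $G_t(g)$ therefore leads on to $G_{t+1}(g)$ with probability at most $\alpha_t/k$. By (2), a move from any other gate of that stage does so with probability at most $n/(qk)$. Since a gate must be entered before it is left,
$$X_{t+1}\le\frac1k\Big(\alpha_tX_t+\frac nqY_t\Big).$$
Unrolling this recursion and using $X_0\le Y_0$, we obtain
$$k^r\le\alpha^{r/2}Y_0+\frac nq\sum_{t<r}k^tY_t\le\Big(\alpha^{r/2}+\frac nq\Big)\frac T\tau.$$
Together with (3), this gives
$$\frac TD\ge\frac1{(2r+2)(\alpha^{r/2}+n/q)}.\tag{4}$$

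*The parameters.* Set $a=2$. Let $r$ be the least positive integer with $(2r+2)\alpha^{r/2}<1/(2\kappa)$, so $r=O(\log2\kappa)$. Let $q$ be the least power of two with $q\ge2\kappa n(2r+2)$. Then (4) exceeds $\kappa$.

Let $k$ be the largest multiple of $q$ with $(2r+2)kq\le S$. It is positive because $(2r+2)q^2=O(\kappa^2\log^5S)=o(S)$. Thus $rN=\Theta(S)$ and $k=\Omega(S/(\kappa\log^3S))$. Lemma 1 requires $w+4\le k/40$ and $M\le rNk/160$, and both follow from the hypotheses. ∎

The diameter can be made polynomial at a small cost. For fixed $\varepsilon>0$, take $a=\lceil3\kappa^\varepsilon\rceil$ actions and $r=\lceil2/\varepsilon\rceil+12$ stages. Whenever Lemma 1 applies, (4) gives the same conclusion with $D\le S^{O(1/\varepsilon)}$. The permitted $M$ and $w$ shrink by a factor $O(\kappa^\varepsilon)$.

### 4.2 Nearby Goals: All or Nothing

Theorem 3(b) compounds mistakes by separating time scales. We now compound them within a single time scale, using a component that we call an *exam*.

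Fix $q\le S$, a number $J$ of experts per room, and $\sigma\ge n$. Put $k=\sigma\lfloor A/2\rfloor$ and $r=\lceil1568\ln S\rceil$, and assume $kq\le S$. Split each room into $\lfloor A/2\rfloor$ fixed blocks of $\sigma$ labels. The array has two colors, a row for each pair $(x,u)$ of a label and a field element, and $J$ columns.

On entry, the agent chooses a label through a binary tree. It then plays $r$ rounds. The state records the round and a score, which starts at zero. A round that starts with label $x$ proceeds as follows.

1. A uniform $u$ is drawn, and the agent moves to a uniform expert $j$ of room $(u,x(u))$. The state keeps the room and forgets $x$.
2. An action names a block and a color. For each label $y$ in that block whose entry in row $(y,u)$ and column $j$ has that color, the agent moves to the *door* of $y$ with probability $1/(2\sigma)$. With probability $1/(2\sigma)$, the round *times out*. Otherwise the agent moves to a fresh uniform expert of the same room.
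3. At the door of $y$, the agent can accept, which ends the round with label $y$ and one more point. It can also decline and move to a fresh uniform expert of the same room.
4. After a timeout, the agent chooses any label of the room through a binary tree. The round ends with that label and no point.

If the final score is at least $27r/56$, the agent leaves through the exit of its final label. Otherwise it goes to a root state outside the exam. Spare actions duplicate existing ones. An exam has $O(r^2q^2(J+k))$ states.

The guesses of a policy for row $(x,u)$ are its color distributions at the experts of room $(u,x(u))$. There is one guess for each goal, round, score and memory state. In an MDP with at most $S$ states, we can therefore use Lemma 1 with $b=w+2n$.

**Lemma 2.** *(i) An agent that is given the colors can leave the exam from any state in $O(r\sigma)$ expected steps. From the entrance, it can use any chosen exit with probability at least $1/2$, also in $O(r\sigma)$ expected steps.*

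*(ii) Suppose that a policy knows at most half of the rows $(g,u)$, $u\in\mathbb F_q$. Given any history up to an entry, it then uses exit $g$ with probability at most $2rn/q$.*

*Proof.* (i) Waiting for a timeout ends a round in $O(\sigma+n)$ expected steps. To use exit $g$, play the block and color of $g$, accept only its door, and choose $g$ in every tree. The door and a timeout are equally likely, so the score has distribution $\mathrm{Bin}(r,1/2)$. It is at least $r/2$ with probability at least $1/2$.

(ii) By (2), with probability at least $1-rn/q$, no round that starts with another label draws a room containing $g$. On that event, using exit $g$ requires every round to start and end with $g$.

Consider a round that starts with $g$. Every expert is drawn after the memory state is fixed. If row $(g,u)$ is unknown, the door of $g$ is therefore at most $3/4$ as likely as a timeout at each visit. It appears before a timeout with probability at most $3/7$. If the row is known, the bound is $1/2$.

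Averaging over $u$, the round ends through the door of $g$ with conditional probability at most $13/28$. By the Azuma–Hoeffding inequality, at least $27r/56$ such rounds occur with probability at most $e^{-2r/56^2}\le1/S\le1/q$. ∎

**Theorem 4.** *Let $\kappa\ge1$, $H\ge C\log^2S$ and $S\ge C\kappa^3AH\log^9S$. Consider any class of size at most $cSAH/\log^3S$, with unlimited working memory. There is an MDP with a set of targets, each with $D^*(g)\le H$, in which every member has $D^\rho(g)>\kappa H$ for at least half of the targets.*

*Proof.* Take one exam. At each step, the root moves to its entrance with probability $1/\sigma$ and otherwise stays put. The exits lead to the targets, and the targets lead to the root. The MDP is communicating. By Lemma 2(i), each target has $D^*(g)\le C_1r\sigma$ for an absolute constant $C_1$. Choose $\sigma=\lfloor H/(C_1r)\rfloor$, which is at least $n$.

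Let $T_0=\lceil2\kappa H\rceil$. During its first $T_0$ steps, any policy can be simulated by one that stores the history. For events within this period, we may therefore assume $w=O(T_0\log S)$.

Starting at the root, the expected number of entries in this period is at most $T_0/\sigma=O(\kappa r)$. Let $q$ be the least power of two with $q\ge8rnT_0/\sigma$, so $q=O(\kappa\log^3S)$. Choose $J=\Theta(S/(r^2q^2))$ so that there are at most $S$ states. The hypothesis on $S$ gives $J\ge k$ and $J\ge40(w+2n+4)$.

The array has $I=kq^2$ rows, so
$$IJ=\Theta(kS/r^2)=\Theta(SAH/\log^3S).$$
Apply Lemma 1 with $\zeta=1/4$. For each policy, at least half of the labels satisfy the hypothesis of Lemma 2(ii). Such a target is reached within $T_0$ steps with probability at most $(T_0/\sigma)(2rn/q)\le1/4$. Its expected hitting time is thus at least $3T_0/4>\kappa H$. ∎

Theorems 2 and 4 together give a sharp threshold. For example, if $AH=S^{o(1)}$, shrinking the policy by a polylogarithmic factor raises its stretch from $1+\varepsilon$ to $S^{1/3-o(1)}$.

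### 4.3 Policies of Nearly Linear Size

With groups of size $S$, Algorithm 1 has stretch $O(S)$ while ignoring everything about its goal except the scale $\Delta$. We show that policies of nearly linear size can do little better.

**Theorem 5.** *Fix $0<\beta<1/4$ and $A=2$. For every class of size $S^{1+\beta}$ with $w\le S^\beta$, there is an MDP on which all members have stretch at least $S^{1-2\sqrt\beta-o(1)}$.*

*Proof.* Constants may depend on $\beta$. Put $\ell=\lfloor1/\sqrt\beta\rfloor$ and $k=\sigma=\lceil S^\beta\log^3S\rceil$. Arrange exams in a tree with $\ell$ levels and branching factor $N=kq$. Each exit leads to a child exam or, at the last level, to a target. The root state and the targets behave as in Theorem 4.

Level $i$ has $N^{i-1}$ exams, each with its own colors and with $J_i=kN^{\ell-i}$ experts per room. Every level then has $O(r^2k^\ell q^{\ell+1})$ states. Choose a power of two $q$ with $r^2k^\ell q^{\ell+1}=\Theta(S)$ such that the total is at most $S$. Then $q=S^{(1-\ell\beta)/(\ell+1)-o(1)}$.

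Stack the arrays of level $i$. The result has $I_i=qN^i$ rows, and
$$I_iJ_i=k^{\ell+1}q^{\ell+1}=\Omega(S^{1+\beta}\log S).$$
For large $S$, Lemma 1 therefore applies at each level with $\zeta=1/(4\ell)$.

Fix a policy and choose a target uniformly. At each level, its path fails the hypothesis of Lemma 2(ii) with probability at most $1/(2\ell)$. Hence some target satisfies the hypothesis at all levels. Each departure from the root reaches this target with probability at most $(2rn/q)^\ell$, and costs $\sigma$ expected steps. The expected hitting time is at least $\sigma(q/2rn)^\ell$, whereas Lemma 2(i) gives $D^*(g)=O(r\sigma)$.

The stretch is therefore at least $q^\ell S^{-o(1)}$. Finally,
$$\frac{\ell(1-\ell\beta)}{\ell+1}\ge1-\ell\beta-\frac1{\ell+1}\ge1-2\sqrt\beta.\qquad∎$$

### 4.4 Consequences for Approximators and Learners

The first consequence holds even for real parameters of unlimited precision. It should be compared with the three dimensions of Proposition 1.

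**Corollary 1.** *Suppose that every two-action MDP admits vectors $F(s,a),B(g)\in\mathbb R^m$ whose greedy policy, with a fixed tie-breaking rule, has stretch at most $\kappa$. If $\kappa\le\sqrt S/\log^3S$, then $m=\Omega(S/(\kappa\log^4S))$. If $m=S^{o(1)}$, then $\kappa\ge S^{1-o(1)}$.*

*Proof.* We may assume $3m\le S$. The policy is determined by the signs of $S^2$ quadratic polynomials in $3Sm$ variables. By Warren's bound [22, 23], $p\ge v$ polynomials of degree at most two in $v$ variables have at most $(16ep/v)^v$ sign patterns in $\{-,0,+\}^p$. The greedy policies thus form a class of size $O(Sm\log S)$. Apply Theorems 3(b) and 5. ∎

The second consequence says that experience cannot substitute for memory.

**Corollary 2.** *In the setting of Theorem 4, consider a learner that carries at most $cSAH/\log^3S$ bits from one trip to the next, including any counters. There is an MDP in which every trip from the root to an independently and uniformly chosen target takes at least $\kappa H/2$ expected steps, however many trips came before.*

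*Proof.* The possible contents of the memory index a class of policies. Theorem 4 gives one MDP in which every member is slow on half of the targets, and its proof bounds the time from the root. ∎

## 5 Discussion

We have shown that, in the worst case, the size of a goal-conditioned policy multiplied by its stretch is about $S^2$. Random transitions alone separate policies of dimension three from policies whose dimension is nearly linear in the number of states.

**Advantages.** The lower bounds do not depend on an architecture or a training procedure. They show that a guarantee for compact S-functions must assume more about the dynamics than that the MDP is communicating. Deterministic dynamics are one sufficient assumption. Nearby goals are another, and in the range of Theorem 4, a buffer of sampled transitions is an optimal representation up to logarithms.

**Limitations and Future Work.** First, with two actions and $S^{1+\beta}$ bits, we determine the exponent of the stretch for $\beta\ge1/2$ and in the limit $\beta\to0$. The exponents in between remain open.

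Second, Theorem 3 restricts working memory. For unlimited working memory, Theorem 4 with the largest permitted $H$ gives $\widetilde\Omega(S^2/\kappa^3)$ bits, and we do not know the right power of $\kappa$. We also do not know whether the one bit of working memory in Theorem 1 can be removed.

Finally, our bounds concern travel to a requested goal, which is the quantity in the exploration bound of [1]. They are not lower bounds on the time to visit all states, where accidental visits also count.
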